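# How Much Time-Asymmetry Does Swap Regret Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Paes Leme, Piliouras and Schneider showed that a learner that ignores the order of its history has linear swap regret. We ask how much of the order must be kept. We consider learners that divide the past into at most $k$ consecutive blocks, on a fixed schedule that never splits a block, and play an arbitrary function of the unordered contents of the blocks. With two actions, one block suffices for no swap regret. With three actions, we prove that every such learner has swap regret $\Omega(T/k^{5/2})$ at every horizon $T$.

For *nested* schedules, which include batching, restarting and TreeSwap, we prove the stronger bound $\Omega(T/\min\{k\log k,\ \sqrt{k}\log T\})$. TreeSwap matches the first term at long horizons and batched Blum–Mansour matches the second, each up to one logarithmic factor. In particular, a nested learner with swap regret $O(\sqrt T)$ needs $\Omega(T/\log^2 T)$ blocks.

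## 1 Introduction

External regret can be minimized without knowing when anything happened. Multiplicative Weights, for example, uses only the cumulative reward vector. Paes Leme, Piliouras and Schneider [7] proved that swap regret is different: in a three-action guessing game, every algorithm that is a symmetric function of the history has swap regret $\Omega(T)$. Schneider and Vodrahalli [9] proved an analogous result for external regret under bounded recall. Ahunbay [1] and Soleymani, Farina and Jaillet [10] found a related obstruction for gradient-based methods, which suffer linear regret against deviations with nonzero circulation.

A small amount of order nevertheless helps a great deal. The TreeSwap algorithm of Dagan, Daskalakis, Fishelson and Golowich [3], found independently by Peng and Rubinstein [8], uses only the total rewards in $k$ consecutive blocks of the past. Its swap regret is $O(T/k)$ once $T$ is exponential in $k\log k$. Running the Blum–Mansour algorithm [2] on $k$ batches gives $O(T/\sqrt k)$ for every $T\ge k$, when the number of actions is fixed. Could a better use of the same information do much more?

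*How small can swap regret be if the learner knows the order of $k$ blocks of its history, but not the order within them?*

To our knowledge, even sublinear swap regret with two blocks had not been excluded. The proof in [7] uses a card-guessing estimate [4] to show that a symmetric no-regret learner must imitate Follow-The-Leader, which a learner with two blocks need not do. Lower bounds for unrestricted learners [3, 5, 8] cannot exceed $O(\sqrt T)$ with three actions. The question also differs from that of bounded memory [6]. Blum–Mansour keeps only a few counters, but their values depend on the order of the rewards.

**Informal theorem:** With three actions, no bounded number of blocks suffices for no swap regret. Among nested schedules, TreeSwap is optimal up to a factor $O(\log k)$ at long horizons, and batched Blum–Mansour is optimal up to a factor $O(\log T)$ at all horizons $T\ge k$.

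It follows that a nested learner with swap regret $T^{1-\alpha}$ needs $\Omega(T^{2\alpha}/\log^2T)$ blocks. It also follows that a nested learner can achieve TreeSwap's rate $O(T/k)$ only if $T\ge\exp(\Omega(\sqrt k))$, even with three actions.

The proofs hide a small bias against one action behind large fluctuations in the block totals. The difficulty is that a large fluctuation is predictable while it is being produced, so the learner can profit from it. We produce each fluctuation in two ways, one for each action to which the learner might wish to swap. Her profit against one swap in the first version equals her loss against the other swap in the second. Once the fluctuation lies inside a block, the two versions look the same. The remaining tools, Hellinger distance, Pólya urns and Poissonization, are standard.

## 2 Model and Preliminaries

### 2.1 Games and learning

In round $t$, Alice plays $y_t\in\Delta_N$, Bob plays $b_t$, and Alice receives the bilinear payoff $G(y_t,b_t)\in[0,1]$. Her swap regret is
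$$\mathsf{SwapReg}=\max_{\pi:[N]\to[N]}\sum_{t=1}^T\big(G(\pi(y_t),b_t)-G(y_t,b_t)\big).$$
We write $\mathsf{SwapReg}^*$ for its supremum over Bob's sequences.

All our lower bounds use the game of [7], in which $N=3$ and $G(y,b)=\langle y,b\rangle$. Bob plays only the pure actions $e_1,e_2,e_3$, which we call *cards*. The *count vector* of a set of rounds is the sum of its cards. We write $u=(\frac13,\frac13,\frac13)$.

Three actions are necessary for our bounds. With two actions, swap regret is at most twice the positive part of external regret [7, Lemma 5], so Multiplicative Weights suffices.

### 2.2 Block-symmetric learners

A *$k$-block schedule* is a sequence of partitions $P_t$ of $\{1,\dots,t\}$ into at most $k$ intervals, called *blocks*, such that each block of $P_t$ lies inside a block of $P_{t+1}$. It is *nested* if each block of $P_{t+1}$ except the last is a block of $P_t$. Thus the blocks of a nested schedule form a stack, and merges happen at the top.

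A *$k$-block learner* fixes such a schedule and plays a function $y_{t+1}(b_1,\dots,b_t)$ that is invariant under permutations within the blocks of $P_t$. The schedule and the functions may depend arbitrarily on $T$. Since $P_T$ is never used, we take it to be a single block.

The *state* at time $t$ is the list of count vectors of the blocks of $P_t$. Alice's later play depends on the first $t$ cards only through this state.

Known algorithms give the following upper bounds.

**Proposition 1** ([2, 3, 8]). *For $N=3$ and $2\le k\le T$, some nested $k$-block learner has $\mathsf{SwapReg}^*=O(T/\sqrt k)$. If $T\ge k^{2k}$, some nested $k$-block learner has $\mathsf{SwapReg}^*=O(T/k)$.*

*Proof.* Blum–Mansour has swap regret $O(\sqrt k)$ over $k$ rounds. Run it on batches of length $\lceil T/k\rceil$.

For the second bound, let $M=k^2$ and $d=k-1$. Multiplicative Weights has average regret at most $1/k$ over $M$ rounds. TreeSwap built on it therefore has average swap regret at most $1/k+1/d$ over $M^d$ rounds [3, Theorem 1.1]. Restart it every $M^d$ rounds. The last incomplete period costs at most $T/M$. This algorithm uses only the totals of the blocks cut at $M^h\lfloor t/M^h\rfloor$ for $1\le h\le d$, and these blocks form a nested schedule. □

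For $1\le c<T$, let $d(c)$ be the first time at which rounds $c$ and $c+1$ share a block, and put $d(0)=T$. The *lifetime* of $c$ is $L(c)=d(c)-c$. For $t<T$, the partition $P_t$ has a block $(c,c']$ exactly when $c<t<d(c)$. Such a block has fewer than $L(c)$ rounds. Counting blocks gives
$$\sum_{c=0}^{T-1}L(c)\le(k+1)T\le 2kT. \tag{1}$$

An interval $(a,a']$ is *sealed* if it lies in one block of $P_{a'}$. Equivalently, $d(c)\le a'$ whenever $a<c<a'$. Nested schedules have two properties that we will use.

- **(N1)** A block $(c,c']$ of $P_t$ is a block of each of $P_{c'},\dots,P_t$. In particular, all its suffixes are sealed.
- **(N2)** If $c<c'<d(c)$, then $d(c')\le d(c)$.

The first follows by backward induction on $t$. The second holds because the block that first joins rounds $c$ and $c+1$ is the last block of $P_{d(c)}$.

### 2.3 Two worlds

Fix an action $i$, and call the other two $j$ and $j'$. For $v\in\mathbb R^3$, put $p(v)=v_j-v_i$ and $q(v)=v_{j'}-v_i$. The regrets for swapping $i$ to $j$ and to $j'$ are
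$$R_p=\sum_t y_{t,i}\,p(b_t),\qquad R_q=\sum_t y_{t,i}\,q(b_t).$$
We will construct two distributions over card sequences, the *$p$-world* and the *$q$-world*. Their *gain* is $\mathbb E_pR_p+\mathbb E_qR_q$, which is at most $2\,\mathsf{SwapReg}^*$.

For nonnegative $v$, a card *of type $v$* is drawn from $v/\|v\|_1$. A fresh card whose type has $p(v)=0$ contributes zero to $\mathbb E R_p$, and likewise for $q$. Define
$$w=\tfrac13(e_j+e_{j'}-2e_i),\qquad \rho(X)=\begin{cases}X(2e_j+e_i)&X\ge0,\\ |X|(2e_{j'}+e_i)&X<0.\end{cases}$$
Then $p(w)=q(w)=1$ and $p(\rho(X))=X=-q(\rho(X))$.

Let $x(X,X';\tau)$ be the vector with coordinate sum $\tau$, with $p=X$ and with $q=-X'$. Its coordinates are at least $\tau/3-\max(|X|,|X'|)$. Hence, if $\tau\ge9\max(|X|,|X'|)$, the vector $x=x(X,X';\tau)$ satisfies
$$x-\rho(X)\ge0,\quad p(x-\rho(X))=0,\qquad x-\rho(X')\ge0,\quad q(x-\rho(X'))=0. \tag{2}$$
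These are our two ways of producing the same fluctuation $x$. In each world, Bob first plays cards of type $\rho(\cdot)$, and then plays cards that contribute nothing to that world's regret.

## 3 Boundedly Many Blocks Force Linear Swap Regret

We use the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It bounds total variation distance and does not increase under convolution. Its square is jointly convex and is subadditive over products.

We first need a fluctuation that hides small changes well. Let $\mu_n$ be the law of the count vector of $n$ cards drawn independently from $\vartheta$, where $\vartheta\sim\mathrm{Dirichlet}(3,3,3)$. Let $\mu_n*b$ be the law after adding an independent card from $b\in\Delta_3$.

**Lemma 2.** *We have $H(\mu_n*b,\mu_n*u)=O(\|b-u\|_\infty/(n+1))$. Consequently, translating $\mu_n$ by an integer vector $D$ with coordinate sum zero changes it by $O(\|D\|_1/(n+1))$ in total variation.*

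*Proof.* We have $\mu_n(z)=\prod_{h=1}^3\binom{z_h+2}{2}\big/\binom{n+8}{8}$. The density of $\mu_n*b$ with respect to $\mu_{n+1}$ is therefore
$$f_b(z)=\frac{n+9}{n+1}\sum_h b_h\Big(1-\frac2{z_h+2}\Big).$$
It follows that $f_u\ge1/9$ and $|f_b-f_u|\le18\|b-u\|_\infty\sum_h(z_h+2)^{-1}$. Under $\mu_{n+1}$,
$$\Pr[z_h=m]=\binom{m+2}2\binom{n+6-m}5\Big/\binom{n+9}8=O\Big(\frac{(m+2)^2}{(n+1)^3}\Big),$$
so $\mathbb E(z_h+2)^{-2}=O((n+1)^{-2})$. The first claim follows from $H^2\le9\,\mathbb E(f_b-f_u)^2$.

Taking $b=e_h$ and $b=e_{h'}$ bounds a translation by $e_h-e_{h'}$. The vector $D$ is a sum of $\|D\|_1/2$ such translations. □

The next lemma reduces a regret lower bound to finding room for fluctuations in the schedule.

**Lemma 3.** *Suppose we are given disjoint intervals, called zones, that cover at most $T/2$ rounds. Call the other rounds free. Suppose each zone $Z$ has a subinterval, its core, that lies in one block of $P_{\max Z}$.*

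*Let $\beta\in(0,1]$. Assume that, for every free $t$ and every block $B$ of $P_{t-1}$ containing a free round, either $\beta|B|\le1$ or $B$ contains a core $S$ with $\beta|B|\le|S|+1$. Then $\mathsf{SwapReg}^*=\Omega(\beta T/\sqrt k)$.*

*Proof.* In both worlds, free rounds get independent cards from $u+\gamma w$, with $\gamma$ chosen below. Rounds of a zone outside its core get uniform cards.

For each core $S$, independently draw $\vartheta\sim\mathrm{Dirichlet}(3,3,3)$. Put $\theta=(8u+\vartheta)/9$, $X=p(\theta)$ and $X'=-q(\theta)$. Then $\theta=x(X,X';1)$, and (2) applies. In the $p$-world, the first $\mathrm{Bin}(|S|,3|X|)$ cards of $S$ have type $\rho(X)$, and the rest have type $\theta-\rho(X)$. The $q$-world does the same with $X'$.

In both worlds, the count vector of $S$ has the law of $|S|$ independent draws from $\theta$. The state therefore has the same law in both worlds before each core and before each free round.

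Given the state before $S$, let $g(X)$ be the expected contribution to $R_p$ of the initial cards of type $\rho(X)$. The corresponding contribution to $R_q$ in the $q$-world is $-g(X')$. By symmetry of $\vartheta$, the variables $X$ and $X'$ have the same law, so these contributions cancel. All other cards in zones contribute zero. The gain is thus
$$2\gamma\sum_{t\text{ free}}\mathbb E\,y_{t,i}. \tag{3}$$

We compare the state before a free round with the state when $\gamma=0$. Consider a block $B$ containing a free round, and let $S$ be the core given by the hypothesis, or $S=\emptyset$ if $\beta|B|\le1$. The core consists of $n\sim\mathrm{Bin}(|S|,1/9)$ draws from $\vartheta$ together with uniform cards, and $\mathbb E(n+1)^{-2}=O((|S|+1)^{-2})$.

By Lemma 2, removing the bias from one free card moves the count law of $B$ by $O(\gamma/(|S|+1))$ in Hellinger distance. Removing it from all of them moves that law by $O(\gamma/\beta)$. Different blocks are independent, so the state moves by $O(\gamma\sqrt k/\beta)$. We can therefore choose $\gamma=\Omega(\beta/\sqrt k)$, with $\gamma\le1/2$, so that this distance is at most $1/6$.

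When $\gamma=0$, the laws of these states do not depend on $i$. Choose $i$ to be an action that then receives average weight at least $1/3$ on free rounds. With the bias it receives average weight at least $1/6$, so (3) is at least $\gamma T/6$. □

**Theorem 4.** *For all $k$ and $T$, every $k$-block learner has $\mathsf{SwapReg}^*=\Omega(T/k^{5/2})$.*

*Proof.* Put $m_c=\lfloor L(c)/4k\rfloor$ and mark all rounds in the intervals $(c,c+m_c]$. By (1), at most $T/2$ rounds are marked. Cut each maximal marked interval, starting from its right end, into zones of lengths $1,2,4,\dots$, truncating the leftmost zone if necessary. Each zone $Z$ has a core of length at least $|Z|/k$.

Let $B=(c,c']$ be a block containing a free round. If $m_c=0$, then $|B|<4k$. Otherwise $B$ begins with at least $m_c$ marked rounds, and the maximal marked interval containing them ends inside $B$. The last $m_c$ rounds of that interval lie in $B$ and contain a whole zone of length at least $(m_c+1)/4$. Its core has length at least $L(c)/16k^2\ge|B|/16k^2$. Apply Lemma 3 with $\beta=1/16k^2$. □

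### 3.1 Nested schedules and batching

In a nested schedule, an entire zone can serve as its core.

**Theorem 5.** *For $T\ge2$, every nested $k$-block learner has $\mathsf{SwapReg}^*=\Omega\big(T/(\sqrt k\log T)\big)$.*

*Proof.* Let $h=\lfloor\log_2T\rfloor+1$. Any two blocks that occur in the schedule are disjoint, or one contains the other. So, for each $0\le m<h$, the inclusion-minimal blocks of length at least $2^m$ are disjoint. Select the last $\lfloor2^m/2h\rfloor$ rounds of each. The selected intervals have total length at most $T/2$, and they are sealed by (N1).

The union of two sealed intervals that share a round is sealed. Merging overlapping selected intervals therefore gives disjoint sealed zones, each of which is its own core.

Let $t$ be free, and let $B$ be a block of $P_{t-1}$ with $2^m\le|B|<2^{m+1}$. Then $B$ contains a selected interval of length $\lfloor 2^m/2h\rfloor$. If this interval is nonempty, its zone ends before $t$ and is sealed, so the zone lies in $B$. Lemma 3 applies with $\beta=1/4h$. □

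## 4 TreeSwap Is Nearly Optimal Among Nested Learners

Theorem 5 weakens as $T$ grows, as it must by Proposition 1. We now prove a nearly tight bound that holds uniformly in $T$.

**Theorem 6.** *For all $k\ge2$ and all $T$, every nested $k$-block learner has $\mathsf{SwapReg}^*=\Omega\big(T/(k\log k)\big)$.*

Lemma 3 loses a factor $\sqrt k$ because every block carries evidence of the bias. Here we cancel that evidence. A bias against $i$ in one round is balanced by a rarer opposite bias over a longer interval. That interval is linked in the same way to a still longer one, and the gains telescope. We will need to pay for only $O(k\log k)$ of these scales.

We give the construction here and prove its three lemmas in Appendix A. It uses a small absolute constant $\eta$ and a rate $s=\sigma/(k\log k)$, where the constant $\sigma$ is small in terms of $\eta$. Implicit constants may depend on $\eta$. Since increasing $k$ enlarges the class of learners, we may assume that $k$ exceeds any required constant.

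**Reserved rounds.** Reserve all rounds in the intervals $(c,c+\lfloor L(c)/k^3\rfloor]$. By (1), there are at most $2T/k^2$ of them, so they affect the gain by at most $4T/k^2$.

Suppose $L(c)\ge k^{12}$. By (N1), the number $h(c)$ of blocks of $P_t$ that precede round $c+1$'s block is constant for $c<t<d(c)$. Let $M_c$ consist of the rounds of $c$'s reserved interval that are congruent to $h(c)$ modulo $k$. Then $|M_c|\ge L(c)/2k^4$. These sets are disjoint: a common round $t$ of $M_c$ and $M_{c'}$ would give two blocks of $P_t$ the same position.

In both worlds, fill the sets $M_c$ independently, with count laws $\mu_{|M_c|}$. Fill the other reserved rounds uniformly.

Call the remaining $T'\ge T/2$ rounds *live*. Before each live round, restrict Alice's partition to the earlier live rounds, and take the final partition to be one block. By (N1), this gives a nested $k$-block schedule. From now on, indices, intervals and sealing refer to this live schedule, while $P_t$ and $L(c)$ keep their original meanings. We compute gains conditionally on all reserved cards and on the current state.

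**Moves.** A *move* on a sealed interval is a pair of random ways to fill it, one for each world, that have the same count law. Its gain is its contribution to $\mathbb E_pR_p+\mathbb E_qR_q$.

A *batch of type $v$* consists of $\mathrm{Poi}(\|v\|_1)$ independent cards of type $v$. Independent batches of types $v$ and $v'$ together have the count law of a batch of type $v+v'$. For a sealed interval $J$, put
$$\tau_J=\eta|J|,\qquad \ell_J=\tau_J/30,\qquad \kappa_J=\lceil|J|/2\rceil,\qquad \varepsilon_J=\Pr[\mathrm{Poi}(\tau_J)\ge\kappa_J]\le(6\eta)^{|J|/2}.$$
For $x\ge0$ with coordinate sum $\tau_J$, define a count law $\nu_J(x)$ as follows. Draw a batch of type $x$, discard it if it has more than $\kappa_J$ cards, and add uniform cards to reach $|J|$.

Let $|X|,|X'|\le3\ell_J$ and $x=x(X,X';\tau_J)$. In the *simple move* $(J;X,X')$, the $p$-world plays a batch of type $\rho(X)$, then a batch of type $x-\rho(X)$, and then uniform cards. If the two batches together exceed $\kappa_J$ cards, it plays only uniform cards. The $q$-world does the same with $X'$. Both count laws are $\nu_J(x)$.

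By (2), the gain of this move is $g_J(X)-g_J(X')$, where $g_J(X)$ is the expected contribution of the first batch to $R_p$. This contribution does not depend on $X'$, because the second batch has size $\mathrm{Poi}(\tau_J-3|X|)$. It lies between $0$ and $X$.

An *offset* for $J$ is a symmetric random variable $\xi$ with $|\xi|\le\ell_J/9$, drawn afresh at each use. Put
$$\lambda(J,\xi)=\frac{\mathbb E[g_J(\xi+\ell_J)-g_J(\xi-\ell_J)]}{2\ell_J}\in[0,1].$$
For a single round $J=\{t\}$ we have $g_J(X)=e^{-\eta}y_{t,i}X$, so $\lambda(J,0)=e^{-\eta}y_{t,i}$.

The main step links two scales by a move whose count law reveals nothing about $i$.

**Lemma 7.** *Let $J\subset J'$ be sealed intervals with the same first round and $|J'|\ge10|J|$, and let $\xi$ be an offset for $J$. There are an offset $\xi'$ for $J'$ and a move on $J'$ whose gain $\Gamma$, in every state, satisfies*
$$3\big(\ell_J^{-1}+\ell_{J'}^{-1}\big)\Gamma\ \ge\ 2\lambda(J,\xi)-2\lambda(J',\xi')-60(\varepsilon_J+\varepsilon_{J'}).$$
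*Neither the law of $\xi'$ nor the count law of the move depends on $i$.*

**Chains.** Fix a start $0\le a<T'$. Put $n_0=1$. Let $n_{r+1}$ be the least $n\ge10n_r$ for which $(a,a+n]$ is sealed, and stop when there is none. Write $J_r=(a,a+n_r]$. Since $(a,T']$ is sealed, the last length exceeds $(T'-a)/10$.

Let $t_a$ be the original index of live round $a+1$. Each block $(c,c']$ of $P_{t_a}$ defines a *window* $[L(c)/k^{12},L(c)]$. Call the step from $J_r$ to $J_{r+1}$ *exposed* if $[n_r,n_{r+1}]$ meets one of these at most $k$ windows. Combine each maximal sequence of unexposed steps into one *jump*.

We now define a lottery over mutually exclusive moves starting at $a$. Begin at $J_0$ with offset $0$, and go along the chain.

- For an exposed step from $(J,\xi)$ to $J'$, include the move of Lemma 7 with probability $3s(\ell_J^{-1}+\ell_{J'}^{-1})$. Continue with offset $\xi'$.
- For a jump from $(J,\xi)$ to $J'$, include the move $(J;\xi+\ell_J,\xi-\ell_J)$ with probability $s/(\ell_J(1-\varepsilon_J))$. Also include $(J';-\ell_{J'},\ell_{J'})$ with probability $s/(\ell_{J'}(1-\varepsilon_{J'}))$. Continue with offset $0$.
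- At the last pair $(J,\xi)$, include the *final move* $(J;\xi+\ell_J,\xi-\ell_J)$ with probability $s/\ell_J$.

The lengths grow geometrically, so these probabilities sum to $O(s)<1$. With the remaining probability, play one uniform card.

A jump contributes at least $2s(\lambda(J,\xi)-\lambda(J',0))-4s\varepsilon_{J'}$ to the expected gain. The final move contributes $2s\lambda(J,\xi)$. The sum telescopes, and for small $\eta$ the expected gain of the lottery is at least
$$2se^{-\eta}y_{a+1,i}-120s\sum_{n\ge1}(6\eta)^{n/2}\ \ge\ s\big(y_{a+1,i}-\tfrac1{10}\big). \tag{4}$$

**Lemma 8.** *There is a set $\mathcal A$ of at least $3T'/8$ starts in $[0,T'/2)$, depending only on the schedule, such that the expected numbers of rounds occupied by the moves of their lotteries sum to $O(sT'k\log k)$.*

Bob now fills the live rounds from left to right. Call $a$ *free* if no move is in progress after live round $a$. At a free $a\in\mathcal A$ he runs the lottery with fresh randomness. At any other free $a$ he plays a uniform card.

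Every move occupies a sealed interval. Hence the probability that $a$ is free, and the law of the state given that it is free, are the same in both worlds. The last lemma says that this state reveals almost nothing about $i$.

**Lemma 9.** *For each $a\in\mathcal A$ there are numbers $f_a(1),f_a(2),f_a(3)$, not depending on $i$ and summing to $\Pr[a\text{ free}]$, such that*
$$\mathbb E\big[\mathbf 1\{a\text{ free}\}\,y_{a+1,i}\big]\ge f_a(i)-O(s+1/k).$$

*Proof of Theorem 6.* For small $\sigma$, Lemma 8 shows that at most $T'/8$ starts fail to be free, in expectation. Thus $F=\sum_{a\in\mathcal A}\Pr[a\text{ free}]\ge T'/4$. Choose $i$ with $\sum_{a\in\mathcal A} f_a(i)\ge F/3$. By (4) and Lemma 9, for large $k$,
$$2\,\mathsf{SwapReg}^*\ \ge\ s\Big(\frac F3-\frac F{10}-O\big((s+1/k)T'\big)\Big)-\frac{4T}{k^2}\ \ge\ \frac{sT}{40}-\frac{4T}{k^2}=\Omega\Big(\frac T{k\log k}\Big).\qquad\square$$

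## 5 Conclusion

With three actions, a learner must distinguish an unbounded number of blocks of its past to have no swap regret. For nested schedules, we have determined the optimal average swap regret up to a factor $O(\log k)$ in two regimes. It is about $k^{-1/2}$ when $k\le T\le k^{O(1)}$, and about $k^{-1}$ when $T\ge k^{2k}$.

We have not removed the logarithmic gaps or determined the transition between these regimes. For schedules that may merge old blocks, the rate at long horizons remains between $k^{-5/2}$ and $k^{-1}$. It would be interesting to know whether that freedom gives a polynomial advantage. Our proofs also use the fact that the schedule is fixed in advance.

## References

[1] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv preprint, 2024.

[2] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

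[3] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024. arXiv:2310.19786.

[4] P. Diaconis and R. Graham. The analysis of sequential experiments with feedback to subjects. *The Annals of Statistics*, 9(1):3–23, 1981.

[5] S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.

[6] E. Lehrer and E. Solan. Approachability with bounded memory. *Games and Economic Behavior*, 66:995–1004, 2009.

[7] R. Paes Leme, G. Piliouras, and J. Schneider. Convergence of no-swap-regret dynamics in self-play. *NeurIPS*, 2024.

[8] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024. arXiv:2310.19647.

[9] J. Schneider and K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024. arXiv:2205.14519.

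[10] A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

## A Omitted proofs of Section 4

### A.1 Proof of Lemma 7

Write $\ell,\tau$ for $\ell_J,\tau_J$, and $\ell',\tau'$ for $\ell_{J'},\tau_{J'}$. Draw $U$ uniformly from $[-\ell',\ell']$ and $V$ uniformly from $[-\ell,\ell]$, independently of each other and of $\xi$. Put $\xi'=\xi+V$. This is an offset for $J'$, since $10\ell/9\le\ell'/9$.

The move is a mixture of four branches. Their weights are $1/\ell$ and $1/\ell'$ for the first two, and $1/\ell+1/\ell'$ for each of the last two. The total weight is $3(1/\ell+1/\ell')$, so it suffices to bound the weighted sum of the gains.

*First branch.* Let $X=\xi+\ell$ and $X'=\xi-\ell$. Put $Y=X+U$ in the $p$-world and $Y=X'+U$ in the $q$-world, so that $|Y|\le10\ell'/9$. Define
$$v=x(Y,Y;\tau')-x(X,X';\tau)-\rho(U).$$
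Its coordinates are at least $(10-\frac{10}9-3-2)\ell'>0$. We have $p(v)=0$ in the $p$-world and $q(v)=0$ in the $q$-world. In both worlds, $\|v\|_1=\tau'-\tau-3|U|$.

Draw the two batches of the simple move $(J;X,X')$, and let $K_1$ be their total size. Also draw a batch of type $\rho(U)$ and a batch of type $v$. Let $K$ be the total size of all four batches. If $K>\kappa_{J'}$, fill $J'$ uniformly. Otherwise play, in order:

1. the simple move on $J$;
2. the batch of type $\rho(U)$;
3. the batch of type $v$;
4. the first two batches, if the simple move discarded them because $K_1>\kappa_J$;
5. uniform cards until $J'$ is full.

These cards fit, because $|J|+\kappa_{J'}\le|J'|$. Given $\xi$ and $U$, the count law is $\nu_{J'}(x(Y,Y;\tau'))$.

Consider $U$, the count vector of $J$, the size of the batch in step 2, and the event $K>\kappa_{J'}$. Their joint law is the same in both worlds. Since $J$ is sealed, the contributions of step 2 to $R_p$ and $R_q$ cancel exactly. Steps 3 and 5 contribute zero.

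In each world, the remaining contribution differs from that of the simple move by at most
$$\mathbb E\big[K_1\mathbf 1\{K_1>\kappa_J\}\big]+\mathbb E\big[K_1\mathbf 1\{K>\kappa_{J'}\}\big]=\tau(\varepsilon_J+\varepsilon_{J'}).$$
Here we used the Poisson identity $\mathbb E[K_1\phi(K_1)]=\tau\,\mathbb E\,\phi(K_1+1)$. Since $\tau=30\ell$, the weighted gain of this branch is at least $2\lambda(J,\xi)-60(\varepsilon_J+\varepsilon_{J'})$.

*Second branch.* Each world plays its side of the simple move $(J';Y,Y)$, with $Y=\xi'-\ell'$ in the $p$-world and $Y=\xi'+\ell'$ in the $q$-world. The weighted gain is $-2\lambda(J',\xi')$.

Together, the first two branches have the same count law in both worlds. To see this, consider $Y-\xi$ in the $p$-world. The first branch spreads its weight uniformly on $[\ell-\ell',\ell+\ell']$, and the second on $[-\ell-\ell',\ell-\ell']$. Both densities equal $1/(2\ell\ell')$. So $Y-\xi$ is uniform on $[-\ell-\ell',\ell+\ell']$ and independent of $\xi$. In the $q$-world both intervals are reflected, with the same result. Thus $Y$ has one symmetric law in both worlds, and the count law is the mixture of $\nu_{J'}(\tau'u+Y(e_j-e_{j'}))$ over $Y$.

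*Third and fourth branches.* Draw $Y$ from this symmetric law, and play the simple moves $(J';2Y,-Y)$ and $(J';Y,-2Y)$, respectively. These are defined because $2|Y|\le3\ell'$. By symmetry, their gains sum to
$$\mathbb E\big[g_{J'}(2Y)-g_{J'}(-Y)+g_{J'}(Y)-g_{J'}(-2Y)\big]=0.$$
Their count laws are the mixtures of $\nu_{J'}(\tau'u+Y(e_j-e_i))$ and of $\nu_{J'}(\tau'u+Y(e_{j'}-e_i))$.

The full move therefore has the count law obtained by choosing a uniformly random pair of actions and shifting $Y$ between them. This law does not depend on $i$. □

### A.2 Proof of Lemma 8

Let $d'$ and $L'$ be the analogues of $d$ and $L$ for the live schedule. Let $\mathcal A$ consist of the starts $a<T'/2$ for which no $c$ satisfies $0<c-a<L'(c)/16k$. By (1), this excludes at most $T'/8$ starts.

An exposed step contributes $O(s\,n_{r+1}/n_r)$ to the expected number of occupied rounds. A jump or a final move contributes $O(s)$. Each window meets $O(\log k)$ steps, so each chain has $O(k\log k)$ exposed steps and jumps. It remains to bound the sum of the ratios $n_{r+1}/n_r$ that exceed $20$.

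For such a step, $(a,a+10n_r]$ is not sealed. Let $c$ be the least integer with $a<c<a+10n_r<d'(c)$. Since $J_r$ is sealed,
$$n_r\le c-a<10n_r.$$
In particular, different steps of one chain give different values of $c$.

By the minimality of $c$ and (N2), the interval $(a,d'(c)]$ is sealed. Hence $n_{r+1}\le c-a+L'(c)$. Since $n_{r+1}>20n_r$, this gives $L'(c)>n_{r+1}/2>c-a$, and therefore
$$\frac{n_{r+1}}{n_r}\le\frac{20L'(c)}{c-a}.$$
For $a\in\mathcal A$, the positive integer $c-a$ lies in $[L'(c)/16k,L'(c))$. The sum of all these ratios over $a\in\mathcal A$ is thus at most
$$\sum_c20L'(c)(1+\ln16k)=O(T'k\log k),$$
again by (1). □

### A.3 Proof of Lemma 9

Define a reference process that selects the same intervals, but fills those of jump moves and final moves with uniform cards. Let $f_a(h)$ be the expectation of $\mathbf 1\{a\text{ free}\}\,y_{a+1,h}$ in this process. By Lemma 7, these numbers do not depend on $i$. They sum to $\Pr[a\text{ free}]$.

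Each final move has length greater than $T'/20$, and hence probability $O(s/T')$. The probability that any final move occurs is therefore $O(s)$. It remains to account for the jumps.

Couple the count vector of a jump move with its uniform replacement by overwriting uniform cards with the cards of its batches. Let $\delta$ be the difference of the two count vectors. It is an integer vector with coordinate sum zero. For a move on $J$ with count law $\nu_J(x)$,
$$\|\delta\|_1\le2|J|,\qquad \mathbb E[\delta\mid x]=(1-\varepsilon_J)(x-\tau_Ju).$$
For the two moves of a jump from $J$ to $J'$, the means of $\delta$ are thus $(1-\varepsilon_J)\ell_Jw$ and $-(1-\varepsilon_{J'})\ell_{J'}w$. Weighted by their lottery probabilities, they sum to $sw-sw=0$.

Let $B=(c,c']$ be a block of $P_{t_a-1}$, the original partition that Alice uses in live round $a+1$. Suppose $a$ is free. Then every move that started in $B$ has finished, and it lies in $B$ because its interval is sealed. Let $D_B$ be the sum of $\delta$ over the jump moves in $B$.

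Every chain whose first round is in $B$ has $[L(c)/k^{12},L(c)]$ among its windows. Each of its jumps lies wholly below or wholly above this window. The moves of a jump above the window cannot fit in $B$. So, on the event that $a$ is free, $D_B$ equals the sum $D_B^*$ of $\delta$ over all selected moves that start in $B$ and belong to jumps below the window.

Reveal all of a move's randomness at its start. Then $D_B^*$ is a sum of fewer than $L(c)$ martingale differences, one for each start. A jump move of length $n$ has probability $O(s/n)$, so it contributes $O(sn)$ to the second moment. The lengths along a chain grow geometrically, so each difference has second moment $O(L(c)/k^{12})$. Hence
$$\mathbb E\big[\mathbf 1\{a\text{ free}\}\,\|D_B\|_1\big]\le\mathbb E\|D_B^*\|_1=O\big(L(c)/k^6\big).$$

If $D_B$ can be nonzero, then $L(c)\ge k^{12}$ and $B$ contains a live round. In that case $B$ contains the whole reserved interval of $c$, and in particular $M_c$.

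Condition on everything except the cards in these sets $M_c$, which are independent of the moves. Suppose $a$ is free and no final move occurs. Then the actual count vector of each such $B$ differs from its reference count vector by the translation $D_B$, and both contain an independent summand with law $\mu_{|M_c|}$. By Lemma 2, the two laws of what Alice sees are within total variation distance
$$O\Big(\sum_B\frac{\|D_B\|_1}{|M_c|}\Big).$$
There are at most $k$ blocks, and $|M_c|\ge L(c)/2k^4$. The expectation of this bound on the event that $a$ is free is therefore $O(k\cdot k^4/k^6)=O(1/k)$. Adding the $O(s)$ probability of a final move proves the lemma. □
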